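# Forgetting in Disjunctive Logic Programs with Variables: Clique Guards and the Limit of Decidability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the forgetting of predicates from safe, function-free disjunctive logic programs with variables. Following Delgrande and Wang, the result of forgetting is the set of SE consequences that avoid the forgotten predicates. With variables, this set need not be strongly equivalent to any finite program. We show that deciding whether it is, is 2NEXPTIME-complete for *clique-guarded* programs, in which two variables share a head atom or a negated atom only if they share a positive body atom. When such a program has a finite result, a clique-guarded one of at most fourfold exponential size can be computed, and four exponentials are sometimes necessary. The guard condition is sharp: admitting any one rule that violates it, and that does not repeat a predicate, makes the problem undecidable. All lower bounds hold when a single propositional atom is forgotten.

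## Introduction

*Forgetting* removes symbols from a knowledge base while keeping what it says about the remaining ones. It underlies predicate hiding and the reuse of program modules. In classical logic a propositional atom can always be forgotten, but forgetting a predicate may lead outside first-order logic (Lin and Reiter 1994).

Many forgetting operators have been proposed for answer set programming (ASP). Some preserve answer sets (Eiter and Wang 2008), and others preserve consequences in the logic of here-and-there (Wang et al. 2014; Wernhard 2026). Gonçalves, Knorr and Leite (2023) survey the area. Delgrande and Wang (2014) gave a particularly simple definition for disjunctive programs: keep the SE consequences that do not mention the forgotten atoms. They identified the main task as that of finding a finite program equivalent to these consequences, that is, a uniform interpolant.

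This literature treats propositional programs, whereas programs are written with variables. The consequence-based definition is not tied to the propositional case (Delgrande 2017), but with variables a finite result may not exist. Heuer and Wernhard (2024) construct Craig interpolants for programs with variables. For description logics, the existence of uniform interpolants is well understood (Lutz and Wolter 2011). We know of no corresponding decision procedure for disjunctive programs with variables.

In this paper we give one, and show how far it can be extended. For safe, function-free programs we prove the following.

1. For clique-guarded programs, the existence of a finite result is 2NEXPTIME-complete (Theorems 3 and 4). This class contains all ground, monadic and frontier-guarded programs, with recursion and disjunction, provided that negated atoms are guarded in the same way as heads.
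2. If a clique-guarded program has a finite result, then it has a computable clique-guarded one of fourfold exponential size (Theorem 2). The height of this tower is optimal (Theorem 4).
3. Let $r$ be any rule that is not clique-guarded and does not repeat a predicate. For programs made of $r$ and clique-guarded rules, the problem is undecidable (Theorem 5).

The closest earlier work concerns first-order rewritability. Feier, Kuusisto and Lutz (2019) decide it for monadic disjunctive Datalog. Barsukov, Pinsker and Rydval (2025) decide it in 2NEXPTIME for guarded monotone SNP (GMSNP), where each head atom is guarded by a single body atom and retained predicates never occur in heads. From the latter we take the plan of combining Ramsey theory with an absorption test, which builds on the tolerant polymorphisms of Larose, Loten and Tardif (2007). Our argument needs neither of the two GMSNP restrictions. It also reduces the problem to trees, and this is what gives the size bounds.

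## Answer Set Programming

A *signature* is a finite set of predicates and constants. Predicates of arity 0 are propositional atoms. A *rule* has the form
$$H\leftarrow B,\ {\sim}C,$$
where $H,B,C$ are finite, possibly empty, sets of atoms whose arguments are variables or constants. The head $H$ is read disjunctively, and ${\sim}$ is default negation. All rules are *safe*: every variable occurs in $B$. There are no built-in predicates. A *program* is a finite set of rules, and its size is its number of symbols.

### SE Models

A *domain* is a finite set $D$ containing the constants. Its other elements are *anonymous*. We write $At(D)$ for the set of ground atoms over $D$. An *SE interpretation* over $D$ is a pair $(X,Y)$ with $X\subseteq Y\subseteq At(D)$. It is an *SE model* of a set of rules (Turner 2003) if every ground instance $H\leftarrow B,{\sim}C$ over $D$ with $C\cap Y=\emptyset$ satisfies
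$$B\subseteq Y\Rightarrow H\cap Y\ne\emptyset\qquad\text{and}\qquad B\subseteq X\Rightarrow H\cap X\neq\emptyset .$$
If $(X,Y)$ is an SE model then so is $(Y,Y)$, and the latter says that $Y$ is a classical model. We write $SE(P)$ for the class of SE models of $P$ over all domains.

### SE Consequence

A rule $r$ is an *SE consequence* of $P$ if $SE(P)\subseteq SE(\{r\})$. For propositional programs this is derivability in the calculus of Wong (2008). Two programs are *strongly equivalent*, that is, interchangeable in every context, exactly when they have the same SE models (Eiter, Fink, Tompits and Woltran 2005).

## The Approach

### Formal Preliminaries

The following notion adapts the clique guards of Grädel (1999).

**Definition 1.** A rule $H\leftarrow B,{\sim}C$ is *clique-guarded* if any two variables that occur together in an atom of $H\cup C$ also occur together in an atom of $B$. A program is clique-guarded if all its rules are.

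For example, the rule
$$in(x,y,z);out(x,y,z)\leftarrow e(x,y),e(y,z),e(x,z)$$
is clique-guarded, although no single atom guards its head. The transitivity rule is not clique-guarded.

A *clause* $B\to H$ is a rule without negation, read classically. Let $\Gamma$ be a finite set of clauses whose predicates are divided into *visible* ones $\tau$ and *hidden* ones $\rho$. A *$\tau$-structure* is a domain with a set of ground $\tau$-atoms. We write $\mathcal K(\Gamma)$ for the class of $\tau$-structures that can be expanded by hidden atoms to satisfy $\Gamma$. We call $\Gamma$ *monotone* if its heads contain only hidden predicates. In that case $\mathcal K(\Gamma)$ is closed under deleting atoms.

Consider a class of structures, or of SE interpretations, that is closed under restriction to subdomains. It is *$m$-bounded* if every non-member has a restriction with at most $m$ anonymous elements that is also a non-member. It is *bounded* if it is $m$-bounded for some $m$. Finite unions and intersections of bounded classes are bounded.

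Finally, let $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$.

### An Abstract Characterisation of Forgetting

**Definition 2.** Let $V$ be a set of predicates of a program $P$. Then $\mathit{Forget}(P,V)$ is the set of SE consequences of $P$, over the signature of $P$, that mention no predicate of $V$. A *finite result* is a program over the remaining signature with the same SE models as $\mathit{Forget}(P,V)$.

**Example 1.** Let $P$ consist of
$$q(x)\leftarrow s(x).\qquad q(y)\leftarrow q(x),e(x,y).\qquad p(x)\leftarrow q(x).$$
Forgetting $q$ has no finite result, since one rule is needed for each length of path from $s$. Now add $s(x)\leftarrow p(x)$. The predicate $q$ is still recursive, but there is a finite result. It consists of $p(x)\leftarrow s(x)$, $s(x)\leftarrow p(x)$ and $p(y)\leftarrow p(x),e(x,y)$.

Write $X\setminus V$ for the atoms of $X$ whose predicate is not in $V$. An SE interpretation $(X,Z)$ of the remaining signature is *supported* if $P$ has an SE model $(X',Y')$ over the same domain with
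$$X'\setminus V=X\qquad\text{and}\qquad Y'\setminus V\subseteq Z .$$

If $P$ is clique-guarded, call a ground atom *covered* by $X$ if any two of its anonymous arguments, not necessarily distinct, occur together in an atom of $X$. For other $P$, require only that each anonymous argument occur in $X$. In both cases, if the positive body of a ground instance of $P$ is covered, then so are all its atoms.

Let $r_{X,Z}$ be the rule $H\leftarrow X,{\sim}C$, where $H$ and $C$ consist of the covered atoms of the remaining signature that lie outside $X$ and outside $Z$, respectively. Anonymous elements are read as variables. This rule is safe, it is clique-guarded if $P$ is, and $(X,Z)$ violates it. It is a version with variables of the countermodel rules of Eiter, Tompits and Woltran (2005).

**Proposition 1.** *If $(X,Z)$ is not supported, then $r_{X,Z}\in\mathit{Forget}(P,V)$. Moreover, $(X,Z)$ is an SE model of $\mathit{Forget}(P,V)$ iff both $(X,Z)$ and $(Z,Z)$ are supported.*

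**Proof.** Suppose that $r_{X,Z}$ is not a consequence. Then there are an SE model $(X',Y')$ of $P$ and a substitution $g$ with
$$gX\subseteq X',\qquad gH\cap X'=\emptyset,\qquad gC\cap Y'=\emptyset .$$
(If the violation is classical, replace $X'$ by $Y'$.) Let $X''$ and $Y''$ consist of the covered atoms that $g$ sends into $X'$ and $Y'$, respectively. A ground instance of $P$ with positive body in $Y''$ has only covered atoms, so it is evaluated like its image under $g$. Hence $(X'',Y'')$ is an SE model of $P$, and it supports $(X,Z)$. This proves the first claim, and with it the "only if" direction.

Conversely, let $(X',Y')$ support $(X,Z)$. Let $H\leftarrow B,{\sim}C$ be an instance of a rule of $\mathit{Forget}(P,V)$ with $B\subseteq X$ and $C\cap Z=\emptyset$. Then $B\subseteq X'$ and $C\cap Y'=\emptyset$. So $H$ meets $X'$, and hence $X$. The same argument applies to $(Z,Z)$. □

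The inclusion $Y'\setminus V\subseteq Z$ cannot be replaced by equality, as Proposition 2 of Delgrande and Wang (2014) would have it. For $P=\{p\leftarrow{\sim}a.\ \leftarrow a,q.\}$, the pair $(\emptyset,\{p,q\})$ is an SE model of $\mathit{Forget}(P,\{a\})$ but is not the projection of an SE model of $P$. Our lower bounds exploit this difference.

Let $Q_m$ be the set of rules $r_{X,Z}$ for unsupported pairs with at most $m$ anonymous elements, up to renaming.

**Proposition 2.** *A finite result exists iff $SE(\mathit{Forget}(P,V))$ is bounded. If this class is $m$-bounded, then $Q_m$ is a finite result.*

**Proof.** The SE models of a program with at most $m$ variables per rule form an $m$-bounded class. Conversely, assume $m$-boundedness. By Proposition 1, $Q_m\subseteq\mathit{Forget}(P,V)$. Every non-model has a restriction $(X,Z)$, with at most $m$ anonymous elements, for which $(X,Z)$ or $(Z,Z)$ is unsupported. So it violates a rule of $Q_m$. □

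**Proposition 3.** *Given $V$ and a clique-guarded $P$ of size $n$, one can compute in exponential time a set $\Gamma$ of constant-free clique-guarded clauses with these properties.*

1. *$\Gamma$ has $2^{O(n\log n)}$ clauses and predicates. All arities, and the number of variables per clause, are at most $n$.*
2. *$\mathcal K(\Gamma)$ is bounded iff $SE(\mathit{Forget}(P,V))$ is, and every bound for the former is a bound for the latter.*

**Proof.** We use copies of predicates, as in Lin (2002). Each predicate $p$ has copies $p^1,p^2,p^3$, and the visible ones are $p^1$ and $p^3$ for $p\notin V$. Take the clauses $p^1(\bar v)\to p^2(\bar v)$ for all $p$, and $p^2(\bar v)\to p^3(\bar v)$ for $p\notin V$. For each rule of $P$ take
$$B^1\to H^1\cup C^2,\qquad B^2\to H^2\cup C^2,\qquad B^3\to H^3\cup C^3 .$$
Read the visible copies as a pair $(X,Z)$. It has an expansion iff $X\subseteq Z$ and both $(X,Z)$ and $(Z,Z)$ are supported. The condition $X\subseteq Z$ is itself bounded, so Proposition 1 gives property 2.

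It remains to remove the constants. Introduce a predicate for each way of filling some argument positions of a predicate with constants. Introduce a clause for each way of replacing some variables of a clause by constants. Structures of the old signature correspond to structures of the new one on their anonymous elements, and clique guards are preserved. □

### A Finite Characterisation of Forgetting

#### Aside: Hiding Predicates in Clause Sets

Fix a set $\Gamma$ of constant-free clique-guarded clauses, and write $\mathcal K=\mathcal K(\Gamma)$. Let $k\ge1$ bound the arities and the number of variables per clause. Let $s$ be the number of clauses and predicates. We assume that $\mathcal K$ is not empty, since otherwise it is 0-bounded.

**Frames.** A *frame* is a finite structure together with a graph on its domain, such that the arguments of every true atom form a clique. The empty set and singletons count as cliques, and subframes are always induced. A *model* is a frame over $\tau\cup\rho$ that satisfies $\Gamma$.

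A *$\tau$-frame* is a frame over $\tau$ with an acyclic orientation of its graph. The orientation orders each clique linearly. Every $\tau$-structure can be made into a $\tau$-frame, and we say that a $\tau$-frame is in $\mathcal K$ if its underlying structure is.

A $\tau$-frame in $\mathcal K$ expands to a model with the same graph. Indeed, take any expansion and delete the hidden atoms that do not lie on cliques. No clause becomes false, because an instance whose body atoms lie on cliques has its head atoms on cliques.

A *map* between $\tau$-frames is a function that restricts to an isomorphism on every clique. Pulling back the hidden atoms on cliques, and using the same observation, gives:

**(F1)** If $A$ maps to a member of $\mathcal K$, then $A\in\mathcal K$.

**Types.** Let $\gamma=(B\to H)$ be a clause and $U$ a set of its variables. A *match* of $(\gamma,U)$ in a frame is an assignment $h$ on $U$ such that:

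- variables of $U$ that occur together in an atom of $B$ get equal or adjacent values;
- the atoms of $B$ with all variables in $U$ are true;
- the atoms of $H$ with all variables in $U$ are false.

A frame is a model iff no clause has a match on all its variables.

Let $c=(c_1,\dots,c_j)$, with $0\le j\le k$, be a clique in a model. Its *type* records the atoms true on $c$. It also records each triple $(\gamma,U,u)$, where $u$ is a partial function from $U$ to $\{1,\dots,j\}$, for which some match $h$ of $(\gamma,U)$ has $h(x)=c_{u(x)}$ on the domain of $u$. The type of a clique determines the types of its subcliques.

**Lemma 1.** *Let models $M_1,M_2$ intersect exactly in a clique $c$ that has the same type in both. Then their union is a model, and every clique keeps its type.*

**Proof.** Let $h$ be a match of $(\gamma,U)$ in the union, and put $U_i=h^{-1}(M_i)$. Then $h|U_2$ is a match in $M_2$. As the types agree, $(\gamma,U_2)$ has a match $h'$ in $M_1$ that equals $h$ on $U_1\cap U_2$.

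Each condition on a match concerns a set of variables that $h$ sends to a clique. For head atoms this uses the clique guards. Such a set lies within $U_1$ or within $U_2$. Hence $(h|U_1)\cup h'$ is a match of $(\gamma,U)$ in $M_1$, and it agrees with $h$ on $U_1$. Both claims follow from this and the symmetric statement. □

**Labellings.** A *labelling* of a $\tau$-frame assigns types to *some* of its cliques of size at most $k$, each listed in increasing order. If a clique is labelled, then all its subcliques must be labelled with the types that this determines.

A labelling is *good on* a set $S$ of at most $k$ elements if there is a model whose $\tau$-reduct has $S$ as a subframe, such that every clique in $S$ is labelled by its type in that model. Goodness passes to subsets.

**(F2)** $A\in\mathcal K$ iff some labelling of $A$ is good on every set of at most $k$ elements.

For "only if", use the types in a model expanding $A$. For "if", read the hidden atoms off the labels, and note that each clause instance involves at most $k$ elements.

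A *tree* is a $\tau$-frame with a tree decomposition of its graph in which bags have at most $k$ elements and adjacent bags intersect in cliques. These intersections are its *separators*. Every clique lies in a bag.

**(F3)** A tree that has a labelling good on every bag is in $\mathcal K$.

To see this, choose a witnessing model for each bag, disjoint outside the bags, and join them one at a time by Lemma 1. The tree is a subframe of the $\tau$-reduct of the result.

A *cell* is a $\tau$-frame on $\{1,\dots,j\}$ with $0\le j\le k$. Let $L_S$ be the set of labellings of the cell $S$, and put $N=\max(2,\sum_S|L_S|)$. There are at most $2^{2s(k+2)^k}$ types of each length, so
$$N\le 2^{\,s\,(k+1)^{O(k)}} .$$

**Definition 3.** A tuple of labellings is *nearly good* on $S$ if all but at most one of them are good on $S$. A *tolerant operation* of arity $\ell$ is a family of functions $f_S:L_S^\ell\to L_S$, one for each cell. The family must commute with restriction along embeddings of cells, and must send nearly good tuples to good labellings.

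Applied clique by clique, a tolerant operation $f$ acts on the labellings of any $\tau$-frame, and this action commutes with restriction.

**Theorem 1.** *Let $\Gamma$ be constant-free and clique-guarded, with $\mathcal K$ non-empty. Put $\Delta=(k+1)!\,N^{4(k+1)}+1$. The following are equivalent.*

1. *$\mathcal K$ is bounded.*
2. *There is a tolerant operation.*
3. *$\mathcal K$ is $kN^{\Delta}$-bounded.*

The proof needs a Ramsey theorem whose witness looks locally like a tree.

A *marked graph* is a finite graph with an acyclic orientation and a mark on each non-empty clique. Maps between marked graphs preserve edges, orientation and marks. A *$G$-tree* is a copy of $G$, or the result of gluing two $G$-trees along isomorphic, possibly empty, marked cliques.

The next lemma is an instance of the iterated partite construction of Hubička and Nešetřil (2019). We prove the form that we need.

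**Lemma 2.** *For every marked graph $G$ and all $q\geq1$ and $m\geq0$ there is a marked graph $W$ such that:*

- *(a) every induced subgraph of $W$ with at most $m$ vertices maps to a $G$-tree;*
- *(b) for every $q$-colouring of the non-empty cliques of $W$, there is an induced copy of $G$ in which isomorphic marked cliques have the same colour.*

**Proof.** We use induction on $m$. Finite linearly ordered relational structures have the Ramsey property (Nešetřil and Rödl 1977; Abramson and Harrington 1978). Extend the orientation of $G$ to a linear order, and apply this once for each isomorphism type of clique. This gives the case $m=0$; cliques outside the copies of $G$ may be marked arbitrarily.

Let $W$ work for $m$. We build graphs $W_0,\dots,W_t$, each with a homomorphism $\pi$ to $W$ through which it inherits orientation and marks. Let $W_0$ be the disjoint union of the induced copies of $G$ in $W$. Let $\alpha_1,\dots,\alpha_t$ be the non-empty cliques of $W$ that lie in such copies.

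Given $W_{i-1}$, let $R$ be its subgraph on $\pi^{-1}(\alpha_i)$, and let $\Sigma$ be the set of cliques of $R$ that project onto $\alpha_i$. By Hales and Jewett (1963), there is $d$ such that every $q$-colouring of $\Sigma^d$ has a monochromatic combinatorial line. Let $R^*$ be the graph of $d$-tuples of vertices of $R$ with a common projection, two tuples being adjacent if they are adjacent in every coordinate. Its cliques over $\alpha_i$ correspond to $\Sigma^d$.

Each line gives an induced copy of $R$ in $R^*$. A vertex $v$ is sent to the tuple that has $v$ in the moving coordinates and, in each fixed coordinate, the vertex over $\pi(v)$ of the clique fixed there. The cliques over $\alpha_i$ in this copy are the points of the line. Form $W_i$ from $R^*$ by extending each such copy freely to a copy of $W_{i-1}$.

Every colouring of $W_i$ thus has a copy of $W_{i-1}$ whose cliques over $\alpha_i$ are monochromatic. Going backwards, every colouring of $W_t$ has a copy of $W_0$ in which the colour of a clique depends only on its projection. Property (b) for $W$ now gives (b) for $W_t$.

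We prove (a) for $m+1$ by induction on $i$. The graph $W_0$ is a $G$-tree. Let $F\subseteq W_i$ have at most $m+1$ vertices. If $F\subseteq R^*$, it maps to $\alpha_i$ and hence to $G$. If $F$ lies in one attached copy of $W_{i-1}$, the induction hypothesis applies.

Otherwise there is an attached copy $W'$ such that $F$ has a vertex in $W'\setminus R^*$ and a vertex outside $W'$. Put
$$F_1=F\cap W',\qquad F_2=F\setminus(W'\setminus R^*).$$
Both sets have at most $m$ vertices, and every clique of $F$ lies in one of them. Also $\pi(F_1\cap F_2)$ is a subclique of $\alpha_i$. By (a) for $W$, the subgraphs induced by $\pi(F_1)$ and $\pi(F_2)$ map to $G$-trees. Gluing these along the images of that subclique gives a $G$-tree to which $F$ maps. □

Now take a finite non-empty family of cells that agree on the atoms of arity 0. Mark their non-empty cliques so that the mark of a clique determines the atoms true on it and the marks of its subcliques. Let $G$ be the disjoint union of the family. Every $G$-tree is then a tree in the earlier sense, with copies of these cells as bags.

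**Lemma 3.** *Suppose that $\mathcal K$ is bounded and contains every $G$-tree. Then $G$ has a labelling, good on each cell of the family, in which the label of a non-empty clique depends only on its mark.*

**Proof.** Let $\mathcal K$ be $m$-bounded with $m\ge k$. Take $W$ from Lemma 2, with one colour for each type. Make it a $\tau$-frame by reading the atoms off the marks. By (a) and (F1), all its subframes with at most $m$ elements are in $\mathcal K$, so $W\in\mathcal K$. Colour its cliques by a labelling from (F2), larger cliques arbitrarily, and apply (b). □

**Proof of Theorem 1.** Clearly 3 implies 1.

*1 implies 2.* Let $\mathcal K$ be $m$-bounded with $m\ge1$, and put $\ell=m+1$. Given an $\ell$-tuple $\bar\lambda$ of labellings, the *record* of a clique $c$ consists of the cell isomorphic to $c$ and the restriction of $\bar\lambda$ to it.

Fix a record $\varepsilon$ of the empty clique that occurs in a nearly good tuple. Form the family with one copy of $S$ for each pair $(S,\bar\lambda)$ such that $\bar\lambda$ is nearly good on $S$ and gives the empty clique the record $\varepsilon$. Mark cliques by their records.

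Every $G$-tree $T$ then carries $\ell$ labellings, which are nearly good on each bag. Let $F\subseteq T$ have at most $m$ elements. Restrict the bags to $F$, and repeatedly merge a bag into a neighbour that contains it. This presents $F$ as a tree with at most $m$ bags. One of the $m+1$ labellings is good on all of them, so $F\in\mathcal K$ by (F3). Hence $T\in\mathcal K$.

Apply Lemma 3 for each $\varepsilon$. It assigns a type to every record of a clique on which the tuple is nearly good. Let $f_S(\bar\lambda)$ label exactly those cliques of $S$ on which $\bar\lambda$ is nearly good, using these types. This is a labelling, because each such clique is itself a cell of the relevant family. It commutes with restriction by construction. It is good on $S$ whenever $\bar\lambda$ is nearly good on $S$.

*2 implies 1.* Let $f$ be tolerant of arity $\ell$, and let $A\notin\mathcal K$. By (F2), there is a minimal family $\mathcal F$ of sets of size at most $k$ such that no labelling is good on all of them.

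Suppose that $\mathcal F$ has distinct members $S_1,\dots,S_\ell$. Choose $\lambda_i$ good on $\mathcal F\setminus\{S_i\}$. Then $f(\lambda_1,\dots,\lambda_\ell)$ is good on all of $\mathcal F$, a contradiction. So $\bigcup\mathcal F$ has fewer than $k\ell$ elements, and by (F2) it induces a non-member.

*1 and 2 imply 3.* Let $A\notin\mathcal K$. We first pass to a tree. Take the family of all subframes of $A$ with at most $k$ elements, marking each clique by its own name in $A$. Every $G$-tree maps to $A$. If all $G$-trees were in $\mathcal K$, then Lemma 3 and (F2) would give $A\in\mathcal K$. So some tree $T\notin\mathcal K$ maps to $A$.

By (F3), there is a minimal set $\mathcal F$ of bags of $T$ such that no labelling is good on all of them. Then $\bigcup\mathcal F$ induces a non-member, and by (F1) so does its image in $A$. It suffices to show that $|\mathcal F|\le N^\Delta$.

For $S\in\mathcal F$, let $\lambda_S$ be good on $\mathcal F\setminus\{S\}$. Let $\mathcal T$ be the smallest subtree of the decomposition that contains $\mathcal F$. Call a node *essential* if it is in $\mathcal F$ or has degree at least 3 in $\mathcal T$. We use the following fact twice. If the decomposition is cut at some separators, then labellings of the pieces that agree on those separators combine to a labelling of $T$.

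*Claim A: $\mathcal T$ has degree at most $N$.* Otherwise choose a member of $\mathcal F$ in each of $N+1$ branches at some node. For two of them, $S$ and $S'$, the labellings $\lambda_S$ and $\lambda_{S'}$ agree on the bag of that node. Use $\lambda_{S'}$ on the branch of $S$ and $\lambda_S$ elsewhere. The result is good on all of $\mathcal F$, a contradiction.

*Claim B: a path in $\mathcal T$ has at most $\Delta$ essential nodes.* Suppose that a path has more. Choose a separator between each two consecutive essential nodes. Cutting at these leaves a member of $\mathcal F$ in every piece.

The sunflower lemma (Erdős and Rado 1960) says that among more than $j!\,(p-1)^j$ distinct sets of size $j$, there are $p$ whose pairwise intersections are all equal. Pad each separator with private points to size $k+1$ and apply the lemma. We get $N^4$ separators, any two of which intersect in the same clique $c$.

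Divide them, in path order, into $N$ groups of $N^3$. Choose $N+1$ members of $\mathcal F$: one before the groups, one after them, and one in each gap. For two of these, $S$ on the left and $S'$ on the right, the labellings $\mu=\lambda_S$ and $\lambda=\lambda_{S'}$ agree on $c$.

A whole group lies between $S$ and $S'$. By the pigeonhole principle it contains separators $e_1,\dots,e_N$, listed from left to right, that are isomorphic to one cell and carry the same restriction of $\lambda$ and the same restriction of $\mu$. For $0\le i\le\ell$, let $a_i$ be the restriction to that cell of
$$f(\underbrace{\mu,\dots,\mu}_{i},\underbrace{\lambda,\dots,\lambda}_{\ell-i}).$$
The sequence $a_0,\dots,a_\ell$ takes at most $N$ values. Deleting its loops leaves a sequence $b_1=a_0,\dots,b_p=a_\ell$ with $p\le N$, where each pair $(b_j,b_{j+1})$ equals $(a_{i_j-1},a_{i_j})$ for some $i_j$. (Path shortening of this kind is familiar in absorption theory; see Barto and Kazda 2016.)

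Let $\nu_j$ equal $\lambda$ on the cliques in $e_j$ and $\mu$ on the cliques in $e_{j+1}$, and be undefined elsewhere. This is consistent because $e_j\cap e_{j+1}=c$. Cut at $e_1,\dots,e_p$ and use:

- $f(\lambda,\dots,\lambda)$ to the left of $e_1$;
- $f(\mu,\dots,\mu,\nu_j,\lambda,\dots,\lambda)$, with $\nu_j$ in position $i_j$, between $e_j$ and $e_{j+1}$;
- $f(\mu,\dots,\mu)$ to the right of $e_p$.

Both pieces adjacent to $e_j$ restrict to $b_j$ there, so the pieces combine. On the members of $\mathcal F$, the labelling $\lambda$ is good in the left piece, $\mu$ is good in the right piece, and both are good in the middle pieces. By tolerance, the combined labelling is good on all of $\mathcal F$. This contradiction proves Claim B.

Suppress the inessential nodes of $\mathcal T$. By the two claims, at most $1+N+\dots+N^{\Delta-1}\le N^\Delta$ nodes remain. □

#### Back to Logic Programs

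**Theorem 2.** *There is a computable function $m(n)=\exp_3(O(n\log n))$ with the following property. Let $P$ be clique-guarded of size $n$. If $\mathit{Forget}(P,V)$ has any finite result, then $Q_{m(n)}$ is one. This program is clique-guarded and has size $\exp_4(O(n\log n))$.*

**Proof.** For the clause set of Proposition 3 we have $k\le n$ and $N\le\exp_2(O(n\log n))$. Hence $kN^\Delta\le\exp_3(O(n\log n))$. Apply Theorem 1 and Proposition 2. For the size, note that there are at most $n(m+n)^n$ ground atoms over a domain with $m$ anonymous elements. □

In particular, allowing arbitrary rules in the result never helps: if a clique-guarded program has a finite result at all, it has a clique-guarded one.

### Computation of Forgetting

**Algorithm 1 (Deciding and computing a finite result)**

*Input:* A clique-guarded program $P$ of size $n$ and a set $V$ of predicates.

*Output:* A finite result, or "none".

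*Procedure:*

*Step 1.* Construct the clause set $\Gamma$ of Proposition 3.

*Step 2.* List the cells, their labellings, and the good labellings. If no labelling is good, then $\mathcal K(\Gamma)$ is empty; go to Step 4.

*Step 3.* If there is no tolerant operation, return "none".

*Step 4.* Return $Q_{m(n)}$.

Step 4 is effective, since being supported is a finite condition. The next theorem shows how to carry out Steps 2 and 3.

**Theorem 3.** *For clique-guarded $P$ and arbitrary $V$, the existence of a finite result is decidable in 2NEXPTIME.*

**Proof.** A model that witnesses a type or a good labelling can be cut down to the cell together with one match for each of its cliques and each recorded triple. This leaves $2^{O(n\log n)}$ elements. All frames of that size can be inspected in doubly exponential time, which gives Step 2.

For Step 3, let $\mathbb A$ be the structure whose domain is the disjoint union of the sets $L_S$. Its unary relations are the sets $L_S$ and the set $\mathit{Good}$ of good labellings. Its binary relations are the graphs of the restriction functions. It has doubly exponential size.

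A *polymorphism* of $\mathbb A$ is a homomorphism $f:\mathbb A^\ell\to\mathbb A$. Call it *absorbing* if its value is in $\mathit{Good}$ whenever all but at most one of its arguments are. Absorbing polymorphisms restrict to tolerant operations. Conversely, a tolerant operation extends to an absorbing polymorphism: give every tuple that mixes different cells one fixed value in $\mathit{Good}$.

Barto and Bulín (2017) show that it is in NP to decide whether a finite structure, with a given unary relation, has an absorbing polymorphism that is idempotent, that is, satisfies $f(x,\dots,x)=x$. As in Barsukov, Pinsker and Rydval (2025), we guess an endomorphism $e$ of $\mathbb A$ and run this test on the substructure $\mathbb A'$ induced by its image.

If the test succeeds with $f'$, then $f'(e(x_1),\dots,e(x_\ell))$ is absorbing on $\mathbb A$. Conversely, let $f$ be absorbing on $\mathbb A$, and choose $e$ with the smallest image. Then $e\circ f$ is absorbing on $\mathbb A'$. By minimality, the endomorphism $x\mapsto e(f(x,\dots,x))$ of $\mathbb A'$ is bijective, hence an automorphism. Composing $e\circ f$ with its inverse gives an idempotent absorbing polymorphism. □

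### The Limits of Forgetting

In classical logic, forgetting a propositional atom only requires a case distinction. For disjunctive programs, one such atom can simulate any number of hidden predicates.

Let $\Gamma$ be a monotone clause set, not necessarily clique-guarded, and let $a$ and $t$ be new propositional atoms. The program $P_\Gamma$ consists of
$$\begin{aligned}
&(1)\quad \leftarrow a,B,{\sim}H &&\text{for } (B\to H)\in\Gamma,\\
&(2)\quad \leftarrow B,{\sim}\alpha,{\sim}a &&\text{for } (B\to H)\in\Gamma,\ \alpha\in H,\\
&(3)\quad t\leftarrow q(\bar v) &&\text{for } q\in\rho,\\
&(4)\quad t\leftarrow{\sim}a .
\end{aligned}$$
It is clique-guarded if $\Gamma$ is. Below, $At(D)$ is taken over the predicates $\tau\cup\rho\cup\{t\}$.

**Lemma 4.** *A $\tau$-structure $A$ over $D$ is in $\mathcal K(\Gamma)$ iff $(A,At(D))$ is an SE model of $\mathit{Forget}(P_\Gamma,\{a\})$. A finite result exists iff $\mathcal K(\Gamma)$ is bounded.*

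**Proof.** Call $Z$ *closed* if it contains the whole head of each instance of $\Gamma$ whose body it contains. We claim that the SE models of $\mathit{Forget}(P_\Gamma,\{a\})$ are the SE models $(X,Z)$ of the rules (3) that satisfy one of the following:

- (I) $Z$ satisfies $\Gamma$;
- (II) $Z$ is closed and $t\in X$;
- (III) $Z$ is closed, $t\in Z$, and $X$ is a $\tau$-structure in $\mathcal K(\Gamma)$.

We use Proposition 1. In case (I), $(X\cup\{a\},Z\cup\{a\})$ is an SE model of $P_\Gamma$. In case (II), $(X,Z)$ is one. In case (III), $(Z,Z)$ is one; let $Y$ be an expansion of $X$ that satisfies $\Gamma$. Since $Z$ is closed, $Y\cap Z$ satisfies $\Gamma$. So $(X,(Y\cap Z)\cup\{t,a\})$ supports $(X,Z)$.

Conversely, let $(X,Z)$ and $(Z,Z)$ be supported, and suppose that (I) and (II) fail. The model supporting $(Z,Z)$ must omit $a$. So $Z$ is closed and $t\in Z$, and therefore $t\notin X$. By (3), $X$ contains only $\tau$-atoms. By (4), the pair $(X',Y')$ supporting $(X,Z)$ has $a\in Y'$. Thus $Y'$ satisfies $\Gamma$, and $X\in\mathcal K(\Gamma)$ by monotonicity. This proves the claim.

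The first statement follows, since for $(A,At(D))$ case (II) is impossible and case (I) implies $A\in\mathcal K(\Gamma)$. It shows that $\mathcal K(\Gamma)$ is bounded if the class of SE models is. If $\mathcal K(\Gamma)$ is bounded, then each of the three cases defines a bounded class, and so does their union. Now apply Proposition 2. □

**Theorem 4.** *Consider forgetting one propositional atom from a clique-guarded program.*

1. *Deciding whether a finite result exists is 2NEXPTIME-hard.*
2. *For each $n\geq1$ there is an instance of size $O(n^2)$ that has a finite result, but for which every finite result has at least $\exp_4(n)$ rules.*

**Proof.** *Part 1.* A GMSNP sentence is a monotone, constant-free clause set $\Gamma$ in which the variables of each head atom occur in a single body atom. It is 2NEXPTIME-hard to decide whether $\mathcal K(\Gamma)$ is first-order definable among finite structures (Bourhis and Lutz 2016; see Theorem 1.1 of Barsukov, Pinsker and Rydval 2025).

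The complement of $\mathcal K(\Gamma)$ is closed under homomorphisms. By Rossman (2008), if it is first-order definable then it is definable by an existential positive sentence. So first-order definability is equivalent to boundedness, and Lemma 4 applies.

*Part 2.* Let $L=\exp_2(n)$. We use constants $0,1$ and visible predicates $l_1,l_2,\mathit{node}$. The hidden predicates are $\mathit{ok}$, $\mathit{pos}$, $b$ (bit) and $c$ (carry). Below, $\bar v$ is an $n$-tuple. The set $\Gamma$ contains:

- $l_i(x)\to \mathit{ok}(x)$ and $l_i(x),b(x,\bar v)\to\bot$, for $i=1,2$;
- three clauses with body $\mathit{node}(x,y,z),\mathit{ok}(y),\mathit{ok}(z)$, whose heads are $\mathit{ok}(x)$, $\mathit{pos}(x,y,\bar0)$ and $\mathit{pos}(x,z,\bar0)$;
- $\mathit{pos}(x,y,\bar v)\to \mathit{pos}(x,y,\bar v')$, where $\bar v'$ is $\bar v$ with one entry replaced by 1.

It also contains the clausal forms of the following, each under the hypothesis $\mathit{pos}(x,y,\bar v)$:
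$$c(y,\bar0),\qquad \neg\big(b(y,\bar1)\wedge c(y,\bar1)\big),\qquad b(x,\bar v)\leftrightarrow\big(b(y,\bar v)\oplus c(y,\bar v)\big),$$
$$c(y,\bar v^+)\leftrightarrow\big(b(y,\bar v)\wedge c(y,\bar v)\big).$$
In the last formula, $\bar v$ ranges over the $n$ patterns $(\bar w,0,1,\dots,1)$, and $\bar v^+$ is $(\bar w,1,0,\dots,0)$. The set $\Gamma$ is monotone, clique-guarded and of size $O(n^2)$.

In a $\tau$-structure, call an element *ok* if the $\mathit{ok}$ clauses derive it. Call $(x,y)$ and $(x,z)$ *links* if $\mathit{node}(x,y,z)$ holds with $y$ and $z$ ok. The clauses describe a counter with $2^n$ bits. So a structure is in $\mathcal K(\Gamma)$ iff there is a function $\mathit{val}$ into $\{0,\dots,L-1\}$ that is 0 on $l_1\cup l_2$ and satisfies $\mathit{val}(x)=\mathit{val}(y)+1$ on every link.

We first show that $\mathcal K(\Gamma)$ is bounded. A derivation of $\mathit{ok}(x)$ is a binary tree, and one of height $h$ forces $\mathit{val}(x)=h$. Define the *rank* of an ok element as its least derivation height, and give other elements rank 0. The ranks that occur form an initial segment of the natural numbers.

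Consider a non-member. If rank $L$ occurs, then a derivation of height $L$ induces a non-member. Otherwise the rank function fails as $\mathit{val}$ on some link, arising from an atom $\mathit{node}(x,y,z)$. Derivations of least height for $x$, $y$ and $z$ then induce a non-member. So $\mathcal K(\Gamma)$ is $3\cdot2^L$-bounded, and $\mathit{Forget}(P_\Gamma,\{a\})$ has a finite result.

Let $Q$ be any finite result. For $w\in\{1,2\}^{2^L}$, let $O_w$ be the complete binary tree of height $L$ on anonymous elements, described by $\mathit{node}$, with its leaves placed in $l_1$ and $l_2$ according to $w$. Then $O_w\notin\mathcal K(\Gamma)$, so $(O_w,At(D))$ violates some rule $r_w\in Q$.

The pair $(At(D),At(D))$ is an SE model of $Q$, by (II). So $r_w$ has no negated atoms, and some instance of it has its positive body inside $O_w$ and its head disjoint from $O_w$. Regard the positive body $B$ of $r_w$ as a $\tau$-structure, with domain $D'$. Then $(B,At(D'))$ violates $r_w$, so $B\notin\mathcal K(\Gamma)$ by Lemma 4.

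Suppose that $r_w=r_{w'}$ with $w\ne w'$. Then there are homomorphisms $g:B\to O_w$ and $g':B\to O_{w'}$. By induction on derivations, for every ok element $x$ of $B$ the labelled subtrees at $g(x)$ and $g'(x)$ are equal. So $g(x)$ is not the root. Let $\mathit{val}(x)$ be the height of $g(x)$ for ok elements, and 0 otherwise. This shows that $B\in\mathcal K(\Gamma)$, a contradiction. Hence $Q$ has at least $2^{2^L}=\exp_4(n)$ rules. □

We now show that the guard condition cannot be weakened.

**Theorem 5.** *Fix a rule $r$ that is not clique-guarded and in which no predicate occurs twice. For programs consisting of $r$ and clique-guarded rules, it is undecidable whether forgetting one propositional atom has a finite result.*

**Proof.** A Datalog program $\Pi$ is *bounded* if it reaches its fixpoint in a number of rounds independent of the database. This property is undecidable (Gaifman et al. 1993).

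Given $\Pi$, treat its derived predicates as hidden. For each derived predicate $q$, add a visible predicate $q^*$ and the clause $q(\bar v),q^*(\bar v)\to\bot$. Call the resulting monotone clause set $\Gamma$. We work over the constants of $\Pi$ and $r$, and one further constant $0$.

If $\Pi$ is bounded, then every derived fact has a derivation of bounded size, so $\mathcal K(\Gamma)$ is bounded. Conversely, let $\mathcal K(\Gamma)$ be $m$-bounded, and let $q(\bar d)$ be derived from some database. Adding the single atom $q^*(\bar d)$ shows that $q(\bar d)$ is derived using at most $m$ anonymous elements, hence in boundedly many rounds. So boundedness of $\mathcal K(\Gamma)$ is undecidable.

Write $r$ as $H\leftarrow B,{\sim}C$, and assume that it shares no predicate with $P_\Gamma$. There are distinct variables $x,y$ that occur together in some $\alpha\in H\cup C$ but in no atom of $B$. Let $\theta$ replace all other variables by $0$, and let $d,e$ be new predicates. Let $R$ consist of $r$ and these clique-guarded constraints:
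$$\begin{aligned}
&(5)\quad\leftarrow q(\bar v) &&\text{for the predicate } q \text{ of each atom of } (H\cup C)\setminus\{\alpha\},\\
&(6)\quad\leftarrow d(x),{\sim}\beta\theta &&\text{for each }\beta\in B\text{ without } y,\\
&(7)\quad\leftarrow d(y),{\sim}\beta\theta &&\text{for each }\beta\in B\text{ with } y,\\
&(8)\quad\leftarrow \alpha\theta,{\sim}e(x,y),\\
&(9)\quad\leftarrow p(\bar v),{\sim}d(v_i) &&\text{for each predicate } p\text{ of }\Gamma\text{ and each } i.
\end{aligned}$$

In a classical model of $R$, let $u$ and $v$ occur in atoms over the predicates of $\Gamma$. By (9), (6) and (7), the instance of $r\theta$ at $(u,v)$ has a true positive body. By (5), its instance of $\alpha$ is true. By (8), $e(u,v)$ holds.

Let $P'$ be obtained from $P_\Gamma$ by adding $e(v,v')$, for all pairs of variables, to the positive body of each constraint (1) and (2). Then $P'$ is clique-guarded. Whether $(X,Y)$ satisfies a constraint depends only on $Y$, so $R\cup P'$ and $R\cup P_\Gamma$ are strongly equivalent.

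The SE models of $\mathit{Forget}(R\cup P_\Gamma,\{a\})$ are exactly the SE models of $R$ that satisfy $\mathit{Forget}(P_\Gamma,\{a\})$. One inclusion is immediate. For the other, take a pair that supports $(X,Z)$ for $P_\Gamma$, and add the atoms of $X$ and of $Z$ over $d$, $e$ and the predicates of $r$. The new pair satisfies $R$, because the predicates of $\Gamma$ occur in $R$ only in the positive bodies of (9). The same applies to $(Z,Z)$.

Thus this class is bounded if $\mathcal K(\Gamma)$ is. For the converse, let $J_D$ consist of all atoms over $D$ with predicate $d$, $e$ or a predicate of $r$, except those forbidden by (5). For every $\tau$-structure $A$, the pair $(A\cup J_D,\,At(D)\cup J_D)$ satisfies $R$. By Lemma 4, it belongs to the class iff $A\in\mathcal K(\Gamma)$.

Hence $\mathit{Forget}(R\cup P',\{a\})$ has a finite result iff $\Pi$ is bounded. □

**Example 2.** Any one of the following rules, added to the clique-guarded ones, makes the problem undecidable:
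$$s(x,z)\leftarrow p(x,y),q(y,z).\qquad s(x,y)\leftarrow p(x),q(y).\qquad \leftarrow p(x),q(y),{\sim}s(x,y).$$

Suppose that a class of programs is specified by the patterns of terms allowed in a rule, regardless of predicate names. If it properly contains the clique-guarded programs, then Theorem 5 makes it undecidable.

### Second-Order Quantifier Elimination Revisited

Theorem 1 also settles the classical version of the problem for clique-guarded clauses.

**Corollary 1.** *Let $\Gamma$ be a finite set of constant-free clique-guarded clauses, read as a universal sentence. Deciding whether $\exists\rho\,\Gamma$ is equivalent, over all structures, to a first-order sentence is 2NEXPTIME-complete.*

**Proof.** By compactness, a structure satisfies $\exists\rho\,\Gamma$ iff all its finite substructures do. So if $\mathcal K(\Gamma)$ is bounded, there is a universal equivalent. Conversely, a first-order equivalent is preserved under substructures. By the Łoś–Tarski theorem it can be taken to be universal, so $\mathcal K(\Gamma)$ is bounded. The complexity follows from the proofs of Theorems 3 and 4. □

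## Conclusion

We have carried consequence-based forgetting over to safe, function-free disjunctive programs with variables. For clique-guarded programs one can decide whether a finite result exists and compute it when it does. The complexity of the decision problem is determined exactly, and the worst-case size of the result is determined up to a polynomial in the top exponent. No further rule pattern can be admitted without losing decidability, even when only a propositional atom is forgotten.

The operator studied here preserves SE consequences. In general it does not preserve answer sets, and our theorems make no claim about operators that do. The size lower bound uses predicates of growing arity, and we leave the exact bound for fixed arity open. We also leave open the treatment of arithmetic and aggregates, and the case in which the result must be a normal program.
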